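# Optimal Recovery of the Contact Set in Elliptic Obstacle Problems by Adaptive Collocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the contact set of a nondegenerate obstacle problem can be recovered from $m$ point values of Besov data, in every dimension $d\ge2$ and with no hypothesis on the free boundary. Let the obstacle have smoothness $\check s$ in $L^{\check p}$, and put $\tau=\check s-1-1/\check p$. Its contribution to the optimal error in measure is $m^{-\tau/d}$ for fixed collocation points and $m^{-\tau/(d-1)}$ for adaptive ones. Thus adaptivity improves the optimal exponent, which it cannot do for the Poisson problem. We also find the exact contributions of the source and the boundary data, and the minimax rates for a noisy obstacle at every noise level. All upper and lower bounds match up to constants. An explicit solve–mark–refine algorithm attains them, and its solves can be certified by a mixed consistent PINN loss. We further prove a sharp stability estimate for the contact set that involves only one derivative of the obstacle.

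## 1. Introduction

Let $\Omega=(0,1)^d$, $d\ge2$. Given a source $f$, boundary values $g$ and an obstacle $\psi$, the mixed obstacle problem asks for $u\in H^1(\Omega)$ and a multiplier $\lambda$ with

$$-\Delta u-\lambda=f,\quad u\ge\psi,\quad\lambda\ge0,\quad\lambda(u-\psi)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{1.1}$$

Its characteristic unknown is the contact set $\Lambda=\Lambda[f,g,\psi]=\{u=\psi\}$, with free boundary $\Gamma=\partial\Lambda$. We work under the usual nondegeneracy conditions

$$F:=-\Delta\psi-f\ge\kappa\ \text{ in }\Omega,\qquad g-\psi\ge\kappa\ \text{ on }\partial\Omega,\qquad\kappa>0.\tag{1.2}$$

Without the first, arbitrarily small smooth perturbations can change $\Lambda$ by a set of fixed measure. The second keeps $\Lambda$ away from $\partial\Omega$. Neither prevents $\Gamma$ from being singular [8].

Bonito, DeVore, Petrova and Siegel [3] found the optimal rates for recovering the solution of the Poisson problem from point values of Besov data, and designed consistent physics-informed neural networks (CPINNs) that attain them. Khan, Mardal and Mishra [13] brought this approach to (1.1). They study $(u,\lambda)$ in energy norms on fixed collocation points, and name adaptive sampling as a direction for further work. For linear problems on convex symmetric classes, deterministic adaptive sampling gains at most a factor of two [16]. We ask how many samples are needed to locate the contact set, and whether adaptivity reduces that number.

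Two kinds of stability estimate are available without regularity of $\Gamma$. Caffarelli [7] bounds the change of $\Lambda$ in measure by the square root of a uniform error. Finite element estimates for free boundaries follow the same route [6, 15]. The $L^1$ theory [5, 17, 1, 2] gives a linear bound, but in terms of two derivatives of $\psi$. Serfaty and Serra [18] obtain finer information when the free boundary is regular. In statistics, active sampling is known to help in estimating a set whose boundary is a smooth graph [14, 9]. There each sample carries information on whether its location belongs to the set. Here the set depends nonlocally on the sampled functions and may be singular.

### 1.1. Our contribution

We measure the error of an estimate $\hat\Lambda$ by $|\hat\Lambda\triangle\Lambda|$.

- **Sharp recovery rates.** We determine the optimal error from exact values of $(f,g,\psi)$, for both fixed and adaptive points (Theorem 4.2). For Hölder classes the same rates are achieved by guaranteed inner and outer approximations of $\Lambda$ (Corollary 4.4).
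- **Noise and randomization.** For known $f,g$ we determine the minimax error from noisy values of $\psi$, uniformly down to zero noise and with random points allowed (Theorem 4.1).
- **First-order stability.** The contact set is Lipschitz in measure with respect to the $B^{1+1/r}_{r1}$ norm of $\psi$, for every $1\le r\le\infty$. The order $1+1/r$ cannot be lowered (Theorem 2.3).
- **Loss control.** A mixed CPINN loss of size $\delta^3$ locates the contact set to within measure $C\delta$ (Theorem 5.1).

For example, let $f,g$ be known and let $\psi$ have Hölder smoothness $\check s>2$. The error is then of order $m^{-e}$ with the following exponents.

| Approach | Exponent $e$ |
|---|---|
| Uniform grid and square-root stability | $\check s/(2d)$ |
| Uniform grid and $L^1$ stability | $(\check s-2)/d$ |
| Optimal fixed points (this paper) | $(\check s-1)/d$ |
| Optimal adaptive points (this paper) | $(\check s-1)/(d-1)$ |

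### 1.2. Outline of the paper

Section 2 fixes the data classes and proves the stability estimate. Section 3 presents and analyzes the algorithm. Section 4 contains the optimal recovery theorems, and Section 5 connects them with the mixed loss.

## 2. Functional setting and stability analysis

### 2.1. Function spaces

Write $U(X)$ for the unit ball of $X$. With all integrability and summability indices in $[1,\infty]$, let

$$\begin{aligned}
\mathcal F&=U(B^s_{pq}(\Omega)),&& s>d/p,\\
\mathcal G&=\operatorname{Tr}U(B^{\bar s}_{\bar p\bar q}(\Omega)),&&\bar s>\max\{1,d/\bar p\},\\
\mathcal H&=U(B^{\check s}_{\check p\check q}(\Omega)),&&\check s>2+d/\check p.
\end{aligned}$$

The last condition makes $\Delta\psi$ continuous. Let $\mathcal D_\kappa$ consist of the triples in $\mathcal F\times\mathcal G\times\mathcal H$ that satisfy (1.2). Set

$$a=\frac sd,\qquad b=\frac{\bar s-1/\bar p}{d-1},\qquad\tau=\check s-1-\frac1{\check p},\qquad3\alpha=\min\Big\{1,\ s-\frac dp,\ \check s-2-\frac d{\check p}\Big\}.$$

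Note that $\tau\ge1+3\alpha$.

We call a triple *$(\kappa,M)$-nondegenerate* if (1.2) holds, $g\in C(\partial\Omega)\cap H^{1/2}(\partial\Omega)$, and

$$\|f\|_{C^\alpha}+\|g\|_\infty+\|\psi\|_{C^{2,\alpha}}\le M.$$

All triples in $\mathcal D_\kappa$ have this property with a common $M$. Constants depend only on $d,\kappa,M$ and the Besov indices.

For such data, the gap $w=u-\psi$ is the unique nonnegative $H^1$ solution of

$$\Delta w=F\mathbf 1_{\{w>0\}},\qquad w|_{\partial\Omega}=g-\psi.\tag{2.1}$$

It is continuous on $\overline\Omega$, and $\lambda=F\mathbf 1_\Lambda$. We use four standard properties [8, 17].

- **(P1)** Increasing $F$ or decreasing the boundary values in (2.1) decreases $w$. For fixed $f,g$ we have $\|w_1-w_2\|_\infty\le2\|\psi_1-\psi_2\|_\infty$.
- **(P2)** There is $r_0>0$ such that $w\ge\kappa/2$ within distance $r_0$ of $\partial\Omega$. This follows by comparison with $\kappa-\|F\|_\infty x_i(1-x_i)/2$.
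- **(P3)** On $\Omega_0=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge r_0/2\}$, the function $\sqrt w$ is Lipschitz with constant $C$. This follows from the Harnack and gradient estimates on balls of radius $c\sqrt{w(x)}$.
- **(P4)** If $x\in\overline{\{w>0\}}$ and $\overline{B_r(x)}\subset\Omega$, then $\max_{\overline{B_r(x)}}w\ge\kappa r^2/(2d)$.

### 2.2. The layer around the free boundary

For $\delta>0$ let

$$T_\delta=\overline{\{0<w\le\delta^2\}},\qquad N_\delta=\{x\in\Omega:\operatorname{dist}(x,T_\delta)\le\delta\}.$$

Note that $\Gamma\subset T_\delta$. Estimates of the following kind are classical when $F$ is Lipschitz [4, 7]. Our $F$ is only Hölder continuous, so we give a proof. It uses a Bochner-type identity and does not differentiate $F$.

**Lemma 2.1.** *For nondegenerate data, $|N_\delta|\le C\delta$ for all $\delta>0$.*

*Proof. Step 1: normalization.* Work in the open set $O=\{0<w<\kappa/2\}$, where $w\in C^2$. There $\rho=\sqrt w$ satisfies $|\nabla\rho|\le C$ and $|\Delta\rho|\le C/\rho$, by (P3) and (2.1).

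Extend $F$ to $\mathbb R^d$ with the same bounds, and let $F_t$ be its mollification at scale $t$. Derivatives of $F_t(x)$ in $(x,t)$ of order $j=1,2$ are $O(t^{\alpha-j})$. Hence $\tilde F(x)=F_{\rho(x)}(x)\ge\kappa$ satisfies

$$|\tilde F-F|+\rho|\nabla\tilde F|+\rho^2|\Delta\tilde F|\le C\rho^\alpha.$$

Put $z=(2w/\tilde F)^{1/2}$ and $\gamma=|\nabla z|^2$. Then $z\asymp\rho$ and $\gamma\le C$. Expanding $\Delta(w/\tilde F)$ gives

$$z\Delta z=1-\gamma+E,\qquad|E|\le Cz^\alpha.\tag{2.2}$$

*Step 2: a divergence identity.* The vector field

$$X=z\,(D^2z\,\nabla z-\Delta z\,\nabla z)+\tfrac12(3-\gamma)\nabla z$$

has divergence $z|D^2z|^2-z(\Delta z)^2+\frac32(1-\gamma)\Delta z$. This is a direct computation for smooth $z$, and it holds in distributions for $z\in C^2$ by approximation. Using (2.2) and Young's inequality, we obtain

$$X=zD^2z\,\nabla z+\big(\tfrac12+\tfrac\gamma2-E\big)\nabla z,$$

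$$\operatorname{div}X=z|D^2z|^2+\tfrac12z(\Delta z)^2-\tfrac32E\Delta z\ \ge\ z|D^2z|^2+\frac{(1-\gamma)^2}{8z}-\frac{5E^2}{2z},$$

$$X\cdot\nabla z\ge-\tfrac12z^2|D^2z|^2+\tfrac14\gamma-CE^2.$$

Let $\vartheta(z)=z/(z+\delta)$, so that $0<\vartheta'\le\vartheta/z=1/(z+\delta)$. Since $(1-\gamma)^2/8+\gamma/4\ge1/8$,

$$\vartheta\operatorname{div}X+\vartheta'X\cdot\nabla z\ \ge\ \tfrac12\vartheta z|D^2z|^2+\tfrac18\vartheta'-\frac{CE^2}{z+\delta}.\tag{2.3}$$

*Step 3: integration.* Choose $z_0>0$ so that $z\le2z_0$ implies $w\le\kappa/4$. Let $\eta(z)$ be a smooth cutoff supported in $[\varepsilon,2z_0]$ and equal to one on $[2\varepsilon,z_0]$. Take $|\eta'|\le C/\varepsilon$ on the lower transition and $|\eta'|\le C$ on the upper one.

The field $\vartheta\eta^2X$ has compact support in $O$, so its divergence integrates to zero. The term containing $\eta'$ satisfies

$$|2\vartheta\eta\eta'X\cdot\nabla z|\le\tfrac12\eta^2\vartheta z|D^2z|^2+C\vartheta\,(z\eta'^2+|\eta'|).$$

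The first part is absorbed by (2.3). The integral of the second is at most $C+C\delta^{-1}|\{0<z<2\varepsilon\}|$. Letting $\varepsilon\to0$ gives

$$\int_{\{0<z\le z_0\}}\frac{\delta}{(z+\delta)^2}\le C+C\int_{\{0<z\le z_0\}}\frac{z^{2\alpha}}{z+\delta}.$$

Set $V_k=2^k|\{0<z\le2^{-k}z_0\}|$ and take $\delta=2^{-k}z_0$. Splitting the right side dyadically and using $V_k\le2V_{k-1}$, we find

$$V_k\le C+C\sum_{j<k}4^{-\alpha j}V_j.$$

The discrete Gronwall inequality bounds $V_k$ uniformly. Therefore $|\{0<w\le\delta^2\}|\le C\delta$.

*Step 4: covering.* We may assume $\delta$ is small. For $x\in T_\delta$, (P3) and (P4) provide a ball of radius $c\delta$ inside $B_\delta(x)$ on which $0<w\le C\delta^2$. By Step 3, a maximal $2\delta$-separated subset of $T_\delta$ has at most $C\delta^{1-d}$ points. Closed balls of radius $3\delta$ about these points cover $N_\delta$. ∎

### 2.3. Stability of the contact set

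Consider two nondegenerate triples $(f_i,g_i,\psi_i)$, and put $\Sigma=\Lambda_1\cup\Lambda_2$. The next lemma modifies the classical $L^1$ argument [5] by replacing $\psi_2-\psi_1$ with an arbitrary extension of its values on $\Sigma$.

**Lemma 2.2.** *If $\phi\in C^2_c(\Omega)$ and $\phi=\psi_2-\psi_1$ on $\Sigma$, then*

$$|\Lambda_1\triangle\Lambda_2|\le C\big(\|f_1-f_2\|_{L^1(\Omega)}+\|g_1-g_2\|_{L^1(\partial\Omega)}+\|\Delta\phi\|_{L^1(\Omega\setminus\Sigma)}\big).$$

*Here $f_1,f_2$ need only be bounded rather than Hölder continuous.*

*Proof.* Let $y=u_2-u_1-\phi$. The $C^2$ function $y-(w_2-w_1)$ vanishes on $\Sigma$, so its Laplacian vanishes almost everywhere on $\Sigma$. By (2.1), $\operatorname{sign}(y)\Delta y\ge\kappa$ almost everywhere on $\Lambda_1\triangle\Lambda_2$. On $\Lambda_1\cap\Lambda_2$ we have $y=0$. Outside $\Sigma$ we have $\Delta y=f_1-f_2-\Delta\phi$.

Let $\xi=\prod_i\sin\pi x_i$ and $j(t)=\sqrt{t^2+\varepsilon^2}$. Since $j''\ge0$ and $\Delta\xi\le0$,

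$$\int_\Omega\xi j'(y)\Delta y\le-\int_\Omega\nabla\xi\cdot\nabla j(y)\le\pi\int_{\partial\Omega}j(y).$$

Let $\varepsilon\to0$, and use that $\xi\ge c$ on $\Sigma$ by (P2). ∎

**Theorem 2.3.** *For any two nondegenerate triples and any $1\le r\le\infty$,*

$$|\Lambda_1\triangle\Lambda_2|\le C_r\big(\|f_1-f_2\|_{L^1(\Omega)}+\|g_1-g_2\|_{L^1(\partial\Omega)}+\|\psi_1-\psi_2\|_{B^{1+1/r}_{r1}(\Omega)}\big).$$

*The smoothness $1+1/r$ cannot be lowered.*

*Proof.* Multiply $\psi_2-\psi_1$ by a fixed function in $C^\infty_c(\Omega)$ equal to one on $\Omega_0$. Let $\sum_{j\ge0}e_j$ be the Littlewood–Paley decomposition of the product. Choose cutoffs $\eta_j$ equal to one on $\Sigma$, supported within distance $2^{-j-1}r_0$ of $\Sigma$, and with $|D^i\eta_j|\le C2^{ij}$.

Because the obstacles lie in $C^{2,\alpha}$, the series $\phi=\sum_j\eta_je_j$ converges in $C^2$. It equals $\psi_2-\psi_1$ on $\Sigma$. Lemma 2.1, applied to both triples, gives $|\operatorname{supp}\eta_j\setminus\Sigma|\le C2^{-j}$. By the Hölder and Bernstein inequalities,

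$$\|\Delta\phi\|_{L^1(\Omega\setminus\Sigma)}\le C\sum_j2^{-j(1-1/r)}2^{2j}\|e_j\|_{L^r}\le C_r\|\psi_1-\psi_2\|_{B^{1+1/r}_{r1}}.$$

Now apply Lemma 2.2. Sharpness is shown after the proof of Theorem 4.1. ∎

## 3. The adaptive collocation method

### 3.1. Local reconstruction

Fix an integer $\ell>\max\{s,\bar s,\check s\}$. Let $\mathcal Q_k$ be the closed dyadic cubes of side $h_k=2^{-k}$ in $\overline\Omega$. Each $Q\in\mathcal Q_k$ carries a uniform grid of $\ell^d$ *level-$k$ nodes*, including its vertices. Let $I_Q$ be tensor Lagrange interpolation at these nodes.

Take a smooth partition of unity $\{\chi_Q\}$ on $\overline\Omega$, with $\chi_Q$ supported in the concentric cube $2Q$ and $|D^j\chi_Q|\le C_jh_k^{-j}$. Define

$$S_k\varphi=\sum_{Q\in\mathcal Q_k}\chi_QI_Q\varphi.$$

Let $e_Q(\varphi)$ be the error of best uniform approximation of $\varphi$ on $3Q\cap\overline\Omega$ by polynomials of degree less than $\ell$. We use the standard estimate (see [11] and [3, §2.2])

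$$\big\|(e_Q(\varphi))_{Q\in\mathcal Q_k}\big\|_{\ell^r}\le Ch_k^{t-d/r}\|\varphi\|_{B^t_{r\infty}},\qquad d/r<t<\ell.\tag{3.1}$$

Indeed, Whitney's theorem bounds the $\ell^r$ norm of the local $L^r$ errors at level $i$ by $Ch_i^t\|\varphi\|_{B^t_{r\infty}}$. Measuring differences of successive local polynomials uniformly costs a factor $h_i^{-d/r}$, and summing over $i\ge k$ gives (3.1).

The operators $S_k$ are local and reproduce polynomials, so $|D^j(S_{k+1}-S_k)\varphi|\le C_jh_k^{-j}e_Q(\varphi)$ on $Q$. Introduce the scaled norm

$$\|\varphi\|_{(k)}=\sum_{j\le2}h_k^j\|D^j\varphi\|_\infty+h_k^{2+\alpha}[D^2\varphi]_{C^\alpha}.$$

Summing over levels gives, for $\psi\in\mathcal H$, $f\in\mathcal F$ and $j\le2$,

$$\|\psi-S_k\psi\|_{(k)}\le Ch_k^{2+3\alpha},\qquad\|D^j(\psi-S_k\psi)\|_{L^{\check p}}\le Ch_k^{\check s-j},\tag{3.2}$$

$$\|f-S_kf\|_{C^\alpha}\le Ch_k^{2\alpha},\qquad\|f-S_kf\|_{L^1}\le Ch_k^s.\tag{3.3}$$

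For $g\in\mathcal G$, let $g_k$ be its continuous piecewise polynomial interpolant at the $O(h_k^{1-d})$ level-$k$ nodes on $\partial\Omega$. Applying (3.1) to an extension of $g$ gives

$$\|g-g_k\|_\infty\le Ch_k^{\bar s-d/\bar p},\qquad\|g-g_k\|_{L^1(\partial\Omega)}\le Ch_k^{\bar s-1/\bar p}.\tag{3.4}$$

### 3.2. Solve, mark and refine

In this subsection $f$ and $g$ are known. Measuring $\psi$ at a level-$k$ node $x$ returns $\psi(x)+\varepsilon_{k,x}$. We regard the errors as assigned to all nodes in advance. Let $\Psi_k$ be the result of applying $S_k$ to these values. The algorithm evaluates $\Psi_k$ only where it needs to.

**Algorithm.** Fix $L$ and $k_0<K$, and put $\psi_{k_0}=\Psi_{k_0}$. For $k=k_0,\dots,K-1$:

1. **Solve.** Let $w_k$ be the gap for $(f,g,\psi_k)$. Compute $\tilde w_k$ with $\|\tilde w_k-w_k\|_{L^2}\le h_k^{3+d/2}$.
2. **Mark** every $Q\in\mathcal Q_k$ on which the mean of $\tilde w_k$ lies in $[2h_k^2,Lh_k^2]$.
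3. **Refine.** Take a smooth cutoff $\zeta_k$ with $|D^j\zeta_k|\le C_jh_k^{-j}$ that equals one within distance $Lh_k$ of the marked cubes and vanishes beyond distance $(L+1)h_k$. Make the measurements needed to form
$$\psi_{k+1}=\psi_k+\zeta_k(\Psi_{k+1}-\Psi_k).$$

The output is $\hat\Lambda=\Lambda[f,g,\psi_K]$.

The rule marks where the gap is of order $h_k^2$. It therefore also refines near places where the membrane almost touches the obstacle, and where a small component of $\Lambda$ could be hidden.

**Proposition 3.1.** *There are $L,k_0,C$ with the following property. Let $(f,g,\psi)$ be $(\kappa,M)$-nondegenerate with $\psi\in\mathcal H$, and suppose $|\varepsilon_{k,x}|\le h_k^{2+2\alpha}$ for all $k\le K$ and all level-$k$ nodes $x$. Then the algorithm makes at most $Ch_K^{1-d}$ measurements, and*

$$|\hat\Lambda\triangle\Lambda|\le Ch_K^\tau+Ch_K^{d-2}\sum_{x\in\mathcal X}|\varepsilon_{K,x}|,\tag{3.5}$$

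*where $\mathcal X$ is the set of measured level-$K$ nodes.*

*Proof.* We construct an obstacle $\psi^*$ that is uniformly close to every iterate and has exactly the same contact set as $\psi$.

*Step 1: the comparison obstacle.* Put $y_k=\Psi_{k+1}-\Psi_k$ for $k_0\le k<K-1$, and $y_{K-1}=\psi-\Psi_{K-1}$. Then $\psi=\Psi_{k_0}+\sum_ky_k$. Define

$$\psi^*=\Psi_{k_0}+\sum_{k=k_0}^{K-1}\zeta_ky_k.$$

By (3.2) and the bound on the errors, $\|\psi-\Psi_k\|_{(k)}\le Ch_k^{2+2\alpha}$. Multiplication by $\zeta_k$ is bounded in this norm. Whichever cubes are marked, it follows that $\psi^*$ and all $\psi_k$ lie within $Ch_{k_0}^\alpha$ of $\psi$ in $C^{2,\alpha}$, and that

$$\|\psi_k-\psi^*\|_\infty\le Ch_k^{2+2\alpha}.$$

For large $k_0$, all these obstacles give $(\kappa/2,M+1)$-nondegenerate triples. Stars will denote objects belonging to $(f,g,\psi^*)$. By (P1) and the solve tolerance, after increasing $k_0$,

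$$\Big|\frac1{|Q|}\int_Q(\tilde w_k-w^*)\Big|\le h_k^3+Ch_k^{2+2\alpha}\le h_k^2\qquad(Q\in\mathcal Q_k).\tag{3.6}$$

*Step 2: the number of measurements.* On a marked cube the mean of $w^*$ lies in $[h_k^2,(L+1)h_k^2]$. This value is attained somewhere in the cube, so the cube meets $T^*_{Ch_k}$.

Hence $\operatorname{supp}\zeta_k$ and all cubes sampled in step $k$ lie in $N^*_{Ch_k}$. Lemma 2.1 gives $|\operatorname{supp}\zeta_k|\le Ch_k$ and at most $Ch_k^{1-d}$ measurements in that step. These counts sum to $Ch_K^{1-d}$. By (P2), $\zeta_k$ has compact support in $\Omega$ when $k_0$ is large.

*Step 3: $\zeta_k=1$ on a neighborhood of $T^*_{h_k}$.* By (P3), there is $A$ such that $\sqrt{w^*}$ oscillates by at most $Ah_k$ on each level-$k$ cube in $\Omega_0$. Let $x\in T^*_{h_k}$. By (P4) and continuity, there is $x'$ with $|x-x'|\le A'h_k$ and $\sqrt{w^*(x')}=(A+2)h_k$. The constants $A,A'$ do not depend on $L$ or $k_0$.

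On a cube containing $x'$ we have $4h_k^2\le w^*\le(2A+2)^2h_k^2$. Fix

$$L>\max\{A',(2A+2)^2+1\},$$

and then take $k_0$ large enough that all these sets lie in $\Omega_0$. By (3.6) the cube is marked, which proves the claim.

*Step 4: $\Lambda^*=\Lambda$.* We have $\psi-\psi^*=\sum_k(1-\zeta_k)y_k$. By Step 3 this function vanishes near $\Gamma^*$. At a point where $w^*(x)>0$, only indices with $h_k^2<w^*(x)$ contribute. Thus, for large $k_0$,

$$|\psi-\psi^*|(x)\le Ch_{k_0}^{2\alpha}\sum_{h_k^2<w^*(x)}h_k^2\le\tfrac12w^*(x).$$

Consider

$$W=w^*+(\psi^*-\psi)\mathbf 1_{\{w^*>0\}}.$$

The second summand is $C^2$, because $\psi^*-\psi$ vanishes near $\Gamma^*$. The last inequality shows that $W\ge0$ and $\{W>0\}=\{w^*>0\}$. Moreover $\Delta W=F\mathbf 1_{\{W>0\}}$ and $W=g-\psi$ on $\partial\Omega$. Uniqueness in (2.1) gives $W=w$, so $\Lambda=\Lambda^*$.

*Step 5: the error.* Apply Lemma 2.2 with $\phi=\psi^*-\psi_K=\zeta_{K-1}(\psi-\Psi_K)$. With $h=h_K$,

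$$|\hat\Lambda\triangle\Lambda|\le C\sum_{j\le2}h^{j-2}\|D^j(\psi-\Psi_K)\|_{L^1(\operatorname{supp}\zeta_{K-1})}.$$

By Step 2, Hölder's inequality and (3.2), the part $\psi-S_K\psi$ contributes at most $Ch^{1-1/\check p}h^{\check s-2}=Ch^\tau$. Each measurement error contributes at most $Ch^{d-2}|\varepsilon_{K,x}|$. ∎

## 4. Optimal recovery

A method makes at most $m$ point queries and returns a measurable set $\hat\Lambda\subset\Omega$. It is *fixed* if all queries are chosen before any answer is seen. It is *adaptive* if each query may depend on earlier answers. We treat both cases together by setting

$$n=d\ \text{ for fixed methods},\qquad n=d-1\ \text{ for adaptive methods}.$$

Throughout, $0<\kappa\le\kappa_0$, where $\kappa_0$ depends only on the dimension and the data classes. This restriction is used only for the lower bounds. It ensures that $\mathcal D_\kappa$ contains our examples.

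### 4.1. Optimal recovery from samples of the obstacle

Suppose $f$ and $g$ are given to the method in full. A query at $x_i$ returns $\psi(x_i)+\sigma\xi_i$, with independent standard Gaussian variables $\xi_i$. Methods may be randomized. Define

$$\mathcal E^{(n)}_{m,\sigma}=\inf_{\text{methods}}\ \sup_{\mathcal D_\kappa}\ \mathbb E\,|\hat\Lambda\triangle\Lambda|.$$

As in [10] for the recovery of functions, we seek bounds that remain sharp as $\sigma\to0$.

**Theorem 4.1.** *Uniformly in $m\ge1$ and $0\le\sigma\le1$,*

$$\mathcal E^{(n)}_{m,\sigma}\asymp m^{-\tau/n}+\Big(\frac{\sigma^2}{m}\Big)^{\tau/(2\tau+2+n)}.$$

*Proof. Upper bound.* Let $h=h_K$. Run the algorithm with each measurement equal to the mean of $1+\lfloor\sigma^2h^{-2\tau-2}\rfloor$ new queries. For a fixed method, measure all $O(h^{-d})$ nodes of levels at most $K$ beforehand. The errors $\varepsilon_{k,x}$ are independent centered Gaussians with standard deviation at most $h^{\tau+1}\le h^{2+3\alpha}$.

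The hypothesis of Proposition 3.1 therefore fails with probability at most

$$Ch^{-d}\exp(-h^{-2\alpha}/2)\le Ch^\tau.$$

If the algorithm would exceed the measurement count of that proposition, or meets an infeasible obstacle, stop and return $\emptyset$. The error is always at most one.

The set $\mathcal X$ depends only on errors of levels below $K$, so it is independent of the $\varepsilon_{K,x}$. The last term of (3.5) thus contributes at most $Ch^{d-2}h^{1-d}h^{\tau+1}=Ch^\tau$ in expectation.

We obtain expected error $Ch^\tau$ from at most $Ch^{-n}(1+\sigma^2h^{-2\tau-2})$ queries. Choose the smallest dyadic $h$ allowed by the budget. If no $K>k_0$ is allowed, then $m$ is bounded and the estimate is trivial.

*Lower bound, Step 1: a family of exact solutions.* Let $x_0$ be the center of $\Omega$, $r=|x-x_0|$ and $R\in[1/8,1/4]$. Put

$$H(r)=c_0\int_r^1t^{1-d}\,dt,\qquad\psi^R=H(R)-c_0\frac{r^2-R^2}{2R^d},\qquad f^0=0,\qquad g^0=H|_{\partial\Omega}.$$

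The function $H$ is harmonic away from $x_0$, and $(H-\psi^R)'=c_0(rR^{-d}-r^{1-d})$. Hence $H-\psi^R=\varrho^2$, where $\varrho$ is smooth for $r>0$, has the sign of $r-R$, and satisfies $\varrho'(R)>0$.

Choose $c_0>0$ so that $g^0\in\frac12\mathcal G$ and $\psi^R\in\frac12\mathcal H$ for all $R$. Then choose $\kappa_0$ so that all triples $(f^0,g^0,\psi^R)$ lie in $\mathcal D_{2\kappa_0}$. Note that $f^0$ and $g^0$ do not depend on $R$.

Fix $\beta\in C^\infty_c(B_1)$ with $0\le\beta\le1$ and $\beta=1$ on $B_{1/2}$. For small $h$, take $N\asymp h^{1-d}$ disjoint balls $B_h(x_i)$ centered on the sphere $r=R$. For $\omega\in\{0,1\}^N$ let

$$\beta_\omega=c_1h^\tau\sum_i\omega_i\,\beta\Big(\frac{x-x_i}h\Big),\qquad\psi_\omega=\psi^R+2\varrho\beta_\omega-\beta_\omega^2=H-(\varrho-\beta_\omega)^2.$$

On these balls $|D^j\varrho|\le C_jh^{1-j}$. Since $\tau>1$,

$$|D^j(\psi_\omega-\psi^R)|\le C_jc_1h^{\tau+1-j},\qquad|\operatorname{supp}(\psi_\omega-\psi^R)|\le Ch.\tag{4.1}$$

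Interpolation between $L^{\check p}$ and $W^{\ell,\check p}$ bounds the $B^{\check s}_{\check p\check q}$ norm of this difference by $Cc_1$. For small $c_1$, every triple $(f^0,g^0,\psi_\omega)$ therefore lies in $\mathcal D_{\kappa_0}$.

The $C^{1,1}$ function $(\varrho-\beta_\omega)_+^2$ equals $H-\psi_\omega$ wherever it is positive, so it solves (2.1). Consequently

$$\Lambda_\omega=\overline{B_R(x_0)}\cup\bigcup_{\omega_i=1}A_i,\qquad A_i=\Big\{0<\varrho\le c_1h^\tau\beta\Big(\frac{x-x_i}h\Big)\Big\}.$$

The sets $A_i$ are disjoint, and $|A_i|\ge ch^{d-1+\tau}$.

*Step 2: Assouad's argument* (see [19]). Fix a method. Let $P_\omega$ be the law of its queries, answers and internal randomness. Let $m_i$ count its queries in $B_h(x_i)$. We can choose $R$ so that

$$\frac1N\sum_i\mathbb E_\omega m_i\le Cmh^n\quad\text{for every }\omega.\tag{4.2}$$

For an adaptive method this holds for every $R$, since $\sum_im_i\le m$. For a fixed method, the law of the query points does not depend on $R$ or $\omega$. Among $\asymp h^{-1}$ disjoint shells $\{|r-R|<h\}$, one receives at most $Cmh$ queries in expectation, and (4.2) follows.

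Let $\omega^i$ be $\omega$ with its $i$th entry flipped. The two experiments can be coupled to agree until the first query in $B_h(x_i)$. Hence $\mathrm{TV}(P_\omega,P_{\omega^i})\le\mathbb E_\omega m_i$. If $\sigma>0$, the chain rule for relative entropy and (4.1) also give

$$\mathrm{KL}(P_\omega\,\|\,P_{\omega^i})\le C\sigma^{-2}h^{2\tau+2}\,\mathbb E_\omega m_i.$$

By (4.2) and the Pinsker and Jensen inequalities,

$$\frac1N\sum_i\mathrm{TV}(P_\omega,P_{\omega^i})\le C\min\Big\{mh^n,\ \big(\sigma^{-2}mh^{2\tau+2+n}\big)^{1/2}\Big\}.$$

This is at most $1/2$ when $h=c\max\{m^{-1/n},(\sigma^2/m)^{1/(2\tau+2+n)}\}$ with $c$ small.

For any output, the errors on $A_i$ relative to $\Lambda_\omega$ and $\Lambda_{\omega^i}$ add up to $|A_i|$. Therefore

$$2^{-N}\sum_\omega\mathbb E_\omega|\hat\Lambda\triangle\Lambda_\omega|\ \ge\ 2^{-N-1}\sum_{\omega,i}|A_i|\big(1-\mathrm{TV}(P_\omega,P_{\omega^i})\big)\ \ge\ ch^\tau.\qquad∎$$

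The same family proves sharpness in Theorem 2.3. For $\omega=(1,\dots,1)$ the contact set changes by at least $ch^\tau$. For $1\le r\le\infty$ and $t>0$, (4.1) gives $\|\psi_\omega-\psi^R\|_{B^t_{r1}}\le Ch^{\tau+1+1/r-t}$. This is $o(h^\tau)$ whenever $t<1+1/r$.

### 4.2. Optimal recovery from samples of all the data

We now use the information model of [3, 13]. All three functions are unknown, methods are deterministic, and each query returns an exact value of $f$, $g$ or $\psi$. Define

$$R^{(n)}_m=\inf_{\text{methods}}\ \sup_{\mathcal D_\kappa}|\hat\Lambda\triangle\Lambda|.$$

**Theorem 4.2.** *The optimal errors of fixed and adaptive methods are, respectively,*

$$R^{(d)}_m\asymp m^{-\min\{a,\ b,\ \tau/d\}},\qquad R^{(d-1)}_m\asymp m^{-\min\{a,\ b,\ \tau/(d-1)\}}.$$

*In particular, adaptivity improves the exponent exactly when $\tau/d<\min\{a,b\}$.*

*Proof.* Spend a third of the budget on each of $f$ and $g$. By (3.3) and (3.4), we obtain $\hat f$ and $\hat g$ with $L^1$ errors at most $Cm^{-a}$ and $Cm^{-b}$. For large $m$, the triple $(\hat f,\hat g,\psi)$ is $(\kappa/2,M+1)$-nondegenerate. Lemma 2.2 with $\phi=0$ gives

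$$|\Lambda[\hat f,\hat g,\psi]\triangle\Lambda|\le C(m^{-a}+m^{-b}).$$

Apply Proposition 3.1 to $(\hat f,\hat g,\psi)$ with exact measurements and $h_K\asymp m^{-1/n}$. This proves the upper bounds.

The lower bound $m^{-\tau/n}$ is Theorem 4.1 with $\sigma=0$. For the other two terms we use the Green function argument of Blank and LeCrone [2].

Run an adaptive method on $(f^0,g^0,\psi^R)$ with $R=1/8$, and write $w_0,\Lambda_0,F_0$ for the corresponding objects. Fix a closed cube in $\Omega\setminus\Lambda_0$ and a closed $(d-1)$-dimensional cube inside an open face of $\Omega$.

The first cube contains $2m$ disjoint balls of radius $h\asymp m^{-1/d}$. Select $m$ of them that contain no query, and let $\varphi$ be a sum of rescaled copies of $\beta$ of height $c_1h^s$ on these balls. Likewise, select $m$ disjoint unqueried balls of radius $\bar h\asymp m^{-1/(d-1)}$ centered on the second cube. Let $\bar\varphi$ be a sum of bumps of height $c_1\bar h^{\bar s-1/\bar p}$ on them.

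For small $c_1$, interpolation shows that $(-\varphi,\,g^0-\bar\varphi,\,\psi^R)\in\mathcal D_{\kappa_0}$. The method receives the same answers for this triple. Also,

$$\|\varphi\|_{L^1(\Omega)}\asymp m^{-a},\qquad\|\bar\varphi\|_{L^1(\partial\Omega)}\asymp m^{-b}.$$

Let $w_1,\Lambda_1$ belong to the perturbed triple. By (P1), $\Lambda_1\supset\Lambda_0$. The function $y=w_0-w_1$ vanishes near $x_0$, equals $\bar\varphi$ on $\partial\Omega$, and satisfies

$$-\Delta y=\varphi-(F_0+\varphi)\mathbf 1_{\Lambda_1\setminus\Lambda_0}.$$

Let $G$ and $P$ be the Green function and Poisson kernel of $\Omega$ with pole $x_0$. The identity $y(x_0)=0$ reads

$$\int_{\Lambda_1\setminus\Lambda_0}(F_0+\varphi)G=\int_\Omega\varphi G+\int_{\partial\Omega}\bar\varphi P.$$

The function $G$ is bounded outside $\Lambda_0$. Moreover, $G$ and $P$ are bounded below on the respective supports, in the second case by Hopf's lemma. Hence $|\Lambda_1\setminus\Lambda_0|\ge c(m^{-a}+m^{-b})$. The method errs by at least half this amount on one of the two triples. ∎

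### 4.3. The multiplier and guaranteed enclosures

The gain from adaptivity concerns the support of the multiplier. It does not extend to its values.

**Corollary 4.3.** *In the setting of Theorem 4.2, the optimal error for recovering $\lambda$ in $L^1(\Omega)$ is of order $m^{-\min\{a,b,(\check s-2)/d\}}$, for both fixed and adaptive methods.*

*Proof.* Take $\hat\lambda=(-\Delta S_k\psi-\hat f)\mathbf 1_{\hat\Lambda}$ with $h_k\asymp m^{-1/d}$ and a fixed method for $\hat\Lambda$. Since $\tau\ge\check s-2$, the upper bound follows from (3.2), (3.3) and Theorem 4.2.

The pair used in the preceding proof satisfies $\|\lambda_1-\lambda_0\|_{L^1}\ge\kappa|\Lambda_1\setminus\Lambda_0|$, which gives the terms $m^{-a}$ and $m^{-b}$. For the last term, add to $\psi^R$ bumps of height $c_1h^{\check s}$ on $m$ disjoint unqueried balls of radius $h\asymp m^{-1/d}$ inside $B_{R/2}(x_0)$. The gap is unchanged, while $\lambda$ changes by at least $ch^{\check s-2}$ in $L^1$. ∎

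**Corollary 4.4.** *Let $p=\bar p=\check p=\infty$. From $m$ exact samples one can construct sets with*

$$\Lambda^-\subset\Lambda\subset\Lambda^+,\qquad|\Lambda^+\setminus\Lambda^-|\le Cm^{-\min\{a,b,\tau/n\}}.$$

*Proof.* We may assume $m$ is large. The errors of $\hat f$ and $\hat g$ are now uniform, so $f^+=\hat f-Cm^{-a}\le f$ and $g^+=\hat g-Cm^{-b}\le g$. Run the algorithm with $(f^+,g^+)$. By (P1) and Step 4 of Proposition 3.1,

$$\Lambda\subset\Lambda[f^+,g^+,\psi]=\Lambda[f^+,g^+,\psi^*].$$

The difference $\psi^*-\psi_K$ has compact support, and

$$|\Delta(\psi^*-\psi_K)|\le e:=Ch_K^{\check s-2}\mathbf 1_{\operatorname{supp}\zeta_{K-1}},\qquad\|e\|_{L^1}\le Ch_K^\tau.$$

By (P1), the computable set $\Lambda^+=\Lambda[f^+-e,g^+,\psi_K]$ contains $\Lambda$. Lemma 2.2 and (3.5) bound $|\Lambda^+\setminus\Lambda|$ as claimed. Reversing the signs gives $\Lambda^-$. ∎

## 5. Control of the contact set by the mixed loss

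For a nondegenerate triple, consider the mixed loss of [13],

$$\mathcal L_M(v,\mu)=\|\Delta v+\mu+f\|_{H^{-1}(\Omega)}^2+\|v-g\|^2_{H^{1/2}(\partial\Omega)}+\int_\Omega\mu(v-\psi).$$

We take $v\in H^1(\Omega)$ with $v\ge\psi$, and $\mu\in L^2(\Omega)$ nonnegative and supported in $\Omega_0$. These constraints can be built into a pair of networks. Let $\mu_\delta$ denote mollification with a smooth nonnegative kernel supported in $B_\delta$.

The first estimate below is that of Führer [12] and [13, Theorem 2.1], with inexact boundary values allowed. The second uses thresholding, in the spirit of [6, 15].

**Theorem 5.1.** *For such pairs,*

$$\|v-u\|_{H^1}^2+\|\mu-\lambda\|_{H^{-1}}^2\le C\mathcal L_M(v,\mu).$$

*If $0<\delta\le r_0/2$ and $\mathcal L_M(v,\mu)\le\delta^3$, then*

$$\big|\{\mu_\delta\ge\kappa/2\}\triangle\Lambda\big|\le C\delta.$$

*Proof.* Write $v-u=e_0+e_b$, where $e_0\in H^1_0(\Omega)$, $e_b$ vanishes on $\Omega_0$, and $\|e_b\|_{H^1}\le C\|v-g\|_{H^{1/2}(\partial\Omega)}$. Both multipliers are supported in $\Omega_0$. Complementarity gives

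$$\int(\mu-\lambda)e_0=\int\mu(v-\psi)-\int\mu w-\int\lambda(v-\psi)\le\int\mu(v-\psi).$$

Test the identity $\Delta v+\mu+f=\Delta(v-u)+\mu-\lambda$ with $e_0$. This yields

$$\int\nabla(v-u)\cdot\nabla e_0\le\mathcal L_M+C\mathcal L_M^{1/2}\|e_0\|_{H^1}.$$

The Poincaré and Young inequalities bound $v-u$. The same identity then bounds $\mu-\lambda$.

Outside $N_\delta$, we have $\lambda_\delta\ge\kappa$ on $\Lambda$ and $\lambda_\delta=0$ on its complement. A misclassified point outside $N_\delta$ therefore satisfies $|\mu_\delta-\lambda_\delta|\ge\kappa/2$. Also,

$$\|\mu_\delta-\lambda_\delta\|_{L^2}\le C\delta^{-1}\|\mu-\lambda\|_{H^{-1}}.$$

By Lemma 2.1 and Chebyshev's inequality, the misclassified set has measure at most $C\delta+C\delta^{-2}\mathcal L_M$. ∎

Every solve in the algorithm may therefore be replaced by training a mixed CPINN on the reconstructed data. In step $k$ it suffices to reach $\mathcal L_M\le ch_k^{6+d}$ and take $\tilde w_k=v-\psi_k$. For the output, it suffices to reach $\mathcal L_M\le h_K^{3\tau}$ and threshold the multiplier. The reconstructed data are explicit functions, so evaluating these losses consumes no further samples. Any training procedure that reaches these tolerances attains the rates of Theorems 4.1 and 4.2.

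## 6. Conclusion

We have determined the sampling complexity of the contact set for nondegenerate obstacle problems with Besov data, with singular free boundaries included. The contact set responds to the obstacle at first order, and the obstacle has to be resolved finely only in a thin layer that can be found from the samples. This lowers the effective dimension for sampling the obstacle from $d$ to $d-1$, for exact and noisy values alike.

Our bounds count data samples. They do not bound network size or training cost. Randomized or noisy sampling of the source and boundary data, and contact with $\partial\Omega$, are not treated here.

## References

[1] I. Blank, *Sharp results for the regularity and stability of the free boundary in the obstacle problem*, Indiana Univ. Math. J. 50 (2001).

[2] I. Blank and J. LeCrone, *Perturbed obstacle problems in Lipschitz domains: linear stability and non-degeneracy in measure*, arXiv:1808.05257.

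[3] A. Bonito, R. DeVore, G. Petrova and J. W. Siegel, *Convergence and error control of consistent PINNs for elliptic PDEs*, arXiv:2406.09217.

[4] H. Brezis and D. Kinderlehrer, *The smoothness of solutions to nonlinear variational inequalities*, Indiana Univ. Math. J. 23 (1974).

[5] H. Brezis and W. A. Strauss, *Semi-linear second-order elliptic equations in $L^1$*, J. Math. Soc. Japan 25 (1973).

[6] F. Brezzi and L. A. Caffarelli, *Convergence of the discrete free boundaries for finite element approximations*, RAIRO Anal. Numér. 17 (1983).

[7] L. A. Caffarelli, *A remark on the Hausdorff measure of a free boundary, and the convergence of coincidence sets*, Boll. Un. Mat. Ital. A (5) 18 (1981).

[8] L. A. Caffarelli, *The obstacle problem revisited*, J. Fourier Anal. Appl. 4 (1998).

[9] R. M. Castro and R. D. Nowak, *Minimax bounds for active learning*, IEEE Trans. Inform. Theory 54 (2008).

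[10] R. DeVore, R. D. Nowak, R. Parhi, G. Petrova and J. W. Siegel, *Optimal recovery meets minimax estimation*, preprint, 2025.

[11] R. DeVore and V. Popov, *Interpolation of Besov spaces*, Trans. Amer. Math. Soc. 305 (1988).

[12] T. Führer, *First-order least-squares method for the obstacle problem*, Numer. Math. 144 (2020).

[13] A. Khan, K.-A. Mardal and S. Mishra, *Mixed consistent PINNs for elliptic obstacle problems with stability analysis*, arXiv:2604.01719.

[14] A. Korostelev, *On minimax rates of convergence in image models under sequential design*, Statist. Probab. Lett. 43 (1999).

[15] R. H. Nochetto, E. Otárola and A. J. Salgado, *Convergence rates for the classical, thin and fractional elliptic obstacle problems*, arXiv:1410.2184.

[16] E. Novak, *On the power of adaption*, J. Complexity 12 (1996).

[17] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*, North-Holland, 1987.

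[18] S. Serfaty and J. Serra, *Quantitative stability of the free boundary in the obstacle problem*, Anal. PDE 11 (2018).

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
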